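\documentclass[11pt]{article}

\usepackage{amsmath,amsthm,amssymb,mathtools,fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bbS}{\mathbb{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\inp}[2]{\langle #1,#2\rangle}
\newcommand{\Cglob}{C_{\mathrm{Glob}}}
\newcommand{\Cdp}{C_{\mathrm{DP}}}
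\newcommand{\Supp}{\mathsf{Support}}
\DeclareMathOperator{\LR}{LR}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\loss}{loss}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\ldim}{Ldim}
\DeclareMathOperator{\VCdim}{VCdim}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{When privacy needs less randomness than replicability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Up to one bit, the number of random bits needed to solve a statistical task replicably is its global stability complexity $\Cglob$. We determine how many fewer bits an $(\eps,\delta)$-differentially private algorithm with $T$ users can need. For $\eps\le1$ and $\delta\le 1/(8T)$, the largest saving $\Gamma$ over all tasks satisfies
\[
\Omega(\eps^2T)-O\Bigl(\log\frac1\delta\Bigr)\ \le\ \Gamma\ \le\ \max\Bigl\{0,\ O(\eps^2T+1)-\log\frac1{\delta T}\Bigr\}.
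\]
This bound and a companion result for fixed confidence have the following consequences:
\begin{itemize}
\item For $\delta\le T^{-2}$, global stability lower bounds the randomness complexity of privacy up to the threshold $\eps=\Theta(\sqrt{\log(1/\delta)/T})$ and not beyond it. This answers the main open question of Hopkins and Moran (ICML '25).
\item Privacy amplification by subsampling cannot be derandomized: every substitute needs $\Omega(T)$ additional random bits. This answers a second question of Hopkins and Moran.
\item At any fixed confidence, privately learning an infinite Littlestone class takes exactly $\lceil\log_2(1/\delta)\rceil$ random bits, whatever the class and the accuracy.
\item Privately learning large-margin half-spaces in $\R^d$ takes $\Theta(\log\log d)$ random bits, which is exponentially fewer than learning them replicably.
\end{itemize}
For the lower bound on $\Gamma$, we let each user bias one coordinate of the output. For the upper bound, we build a list-replicable algorithm using the Efron--Stein inequality.
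\end{abstract}

\tableofcontents

\section{Introduction}

Differential privacy and replicability are two central notions of stability in learning. A private algorithm~\cite{DMNS06} has almost the same output distribution when the data of one individual is replaced. A replicable algorithm~\cite{ILPS22,GKM21} usually returns the same output on two independent samples, provided that both runs use the same random string. In broad settings, an algorithm of either kind can be converted into one of the other kind~\cite{GKM21,BGH23,KKMV23}.

Both notions require randomness, and a recent line of work asks how much. Dixon, Pavan, Vander Woude, and Vinodchandran~\cite{DPVV23} began this study for replicability, and Canonne, Su, and Vadhan~\cite{CSV25} began it for privacy. Hopkins and Moran~\cite{HM25} related both questions to \emph{global stability}~\cite{BLM20,CMY23}. They proved that the number of bits needed to solve a task replicably lies between $\Cglob$ and $\Cglob+1$, where $2^{-\Cglob}$ is the best probability with which two runs of a deterministic algorithm agree. With enough users, about $\Cglob+\log(1/\eps)+\log(1/\delta)$ bits also suffice for $(\eps,\delta)$-privacy. Conversely, they showed that the number $\Cdp$ of bits needed by a private algorithm with $T$ users satisfies
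\begin{equation}\label{eq:HM}
\Cglob\le \Cdp+O(1)\qquad\text{if}\qquad \eps\lesssim\frac{1}{\sqrt{T\log T}}\quad\text{and}\quad\delta\lesssim\frac1T .
\end{equation}

The restriction on $\eps$ excludes the usual setting in which $\eps$ is a constant. The first main question of~\cite[Section 1.2]{HM25} is to characterize the triples $(T,\eps,\delta)$ for which the inequality in~\eqref{eq:HM} holds. One can always decrease $\eps$ by running the algorithm on a random subset of a larger population, but choosing the subset costs many random bits. Their second question is whether this amplification can be achieved with logarithmically many.

Our main result determines the largest possible value of $\Cglob-\Cdp$ up to constant factors in each term. For $\eps\le 1$ and $\delta\le T^{-2}$, it is zero when $\eps^2T$ is small compared to $\log(1/\delta)$, and it is $\Theta(\eps^2T)$ when $\eps^2T$ is large compared to $\log(1/\delta)$. Thus the inequality in~\eqref{eq:HM} holds for values of $\eps$ that are larger than was known by a factor of $\Omega(\log T)$, and then it fails. It follows that the second question has a negative answer.

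The complexity $\Cdp$ refers to algorithms whose failure probability can be made arbitrarily small. If the failure probability is fixed in advance, as is customary in PAC learning, the difference between the two notions is much larger. We show that every task with $\Cglob<\infty$ can then be solved privately with $\lceil\log(1/\delta)\rceil$ bits. The algorithm computes a seed from its data and uses that seed only for accuracy. Its privacy guarantee holds for all datasets and relies on internal randomness alone. Section~\ref{sec:applications} derives the consequences for Littlestone classes and for large-margin half-spaces.

\subsection{Preliminaries}\label{sec:prelim}

We write $\log$ for the logarithm in base $2$, and $t_+$ for $\max\{t,0\}$.

\paragraph{Statistical tasks.} Following~\cite{HM25}, a \emph{task} $\cM$ consists of a data domain $\cX$, an output domain $\cY$, and a set $G_\mu\subseteq\cY$ of \emph{valid} outputs for each distribution $\mu$ on $\cX$. An algorithm with $T$ users, $n$ examples per user, and $\ell$ random bits is a map
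\[
\cA:(\cX^n)^T\times\{0,1\}^\ell\to\cY .
\]
For a dataset $S=(S_1,\dots,S_T)$, the random variable $\cA(S)$ is the output under a uniformly random string. The algorithm has \emph{failure probability} $\beta$ if, for every $\mu$, its output on independent examples from $\mu$ lies in $G_\mu$ with probability at least $1-\beta$. Running time plays no role in this paper.

To avoid questions of measurability we take $\cX$ to be countable, so every algorithm has a countable range. We fix an enumeration of each countable set, and the word ``first'' refers to this enumeration. The only uncountable domain is the sphere in Theorem~\ref{thm:margin}, where the algorithm is explicit and the lower bound uses finitely many points.

\paragraph{List replicability and global stability.} It is convenient to describe global stability through lists~\cite{CMY23,DPVV23}.

\begin{definition}[List replicability]
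The list replicability number $\LR(\cM)$ is the least $L$ with the following property. For every $\beta>0$ there are $n$ and a deterministic algorithm $\cB:\cX^n\to\cY$ such that every $\mu$ has a list $\Lambda_\mu\subseteq G_\mu$ with
\[
|\Lambda_\mu|\le L\qquad\text{and}\qquad \Pr_{S\sim\mu^n}[\cB(S)\in\Lambda_\mu]\ge1-\beta .
\]
If there is no such $L$, then $\LR(\cM)=\infty$. We set $\Cglob(\cM)\coloneqq\log\LR(\cM)$.
\end{definition}

In~\cite{HM25}, $\Cglob$ is defined through collision probabilities. Appendix~\ref{sec:equivalence} checks that the two definitions give the same number.

We will estimate output probabilities by repetition. Let $\hat p$ be the average of $k$ independent copies of a random vector with countably many coordinates, each in $[0,1]$, whose sum is at most $M$. If $p$ is the mean of this vector, then Chebyshev's inequality and a union bound give
\begin{equation}\label{eq:estimate}
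\Pr\bigl[\exists y:\ |\hat p(y)-p(y)|\ge\xi\bigr]\le\sum_y\frac{p(y)}{k\xi^2}\le\frac{M}{k\xi^2}.
\end{equation}

\paragraph{Differential privacy.} Distributions $P$ and $Q$ are \emph{$(\eps,\delta)$-close} if $P(E)\le e^\eps Q(E)+\delta$ and $Q(E)\le e^\eps P(E)+\delta$ for all events $E$. Two datasets are \emph{neighbors} if they differ only in the data of one user. An algorithm is \emph{$(\eps,\delta)$-private} if its output distributions on any two neighbors are $(\eps,\delta)$-close. This guarantee implies the usual one, in which a single example is replaced, and the two coincide when $n=1$. By basic composition~\cite{DR14}, if $P_i$ and $Q_i$ are $(\eps_i,\delta_i)$-close for $i=1,2$, then $P_1\times P_2$ and $Q_1\times Q_2$ are $(\eps_1+\eps_2,\delta_1+\delta_2)$-close.

\begin{definition}[DP complexity~\cite{HM25}]
$\Cdp(\cM;T,\eps,\delta)$ is the least $\ell$ such that, for every $\beta>0$, there is an $(\eps,\delta)$-private algorithm for $\cM$ with $T$ users, $\ell$ random bits, and failure probability $\beta$. The number of examples per user may depend on $\beta$.
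\end{definition}

\paragraph{A private test.} Our algorithms follow the propose-test-release pattern of Dwork and Lei~\cite{DL09}. The test is a dyadic version of the one in~\cite{DVGM22}.

\begin{lemma}\label{lem:gate}
Let $\eps>0$, $0<\delta\le1/2$, and $\ell=\lceil\log(1/\delta)\rceil$. There are a positive integer $r=r(\eps,\delta)\le4+2\ln(1/\delta)/\eps$ and a function $a:\mathbb{Z}\to[0,1]$, whose values are multiples of $2^{-\ell}$, such that
\begin{enumerate}
\item $a(j)=0$ for $j\le0$ and $a(j)=1$ for $j\ge r$;
\item the Bernoulli distributions with means $a(j)$ and $a(j+1)$ are $(\eps,\delta)$-close for every $j$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $N=2^\ell$, $b_0=0$, and $b_{j+1}=\min\{N/2,\lfloor e^\eps b_j\rfloor+1\}$. For $j\ge1$ we have $b_j\ge\min\{N/2,e^{\eps(j-1)}\}$, so $b_J=N/2$ for $J=1+\lceil\ln(N/2)/\eps\rceil$. Put $r=2J$, and for $0\le j\le J$ put $a(j)=b_j/N$ and $a(r-j)=1-a(j)$. The bound on $r$ follows from $N/2<1/\delta$.

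By symmetry it suffices to check the second property for $0\le j<J$. There we have $a(j)\le a(j+1)\le e^\eps a(j)+\delta$. Since $a(j)\le1/2\le1-a(j+1)$, we also have
\[
1-a(j)\le1-a(j+1)+(e^\eps-1)a(j)+\delta\le e^\eps(1-a(j+1))+\delta.\qedhere
\]
\end{proof}

\paragraph{PAC learning.} For a distribution $\mu$ on labeled examples $(x,y)$ with $y\in\{\pm1\}$, the loss of a hypothesis $h$ is $\loss_\mu(h)\coloneqq\Pr_{(x,y)\sim\mu}[h(x)\ne y]$. An \emph{agnostic $(\alpha,\beta)$-learner} for a class $\cH$ returns, for every $\mu$ and with probability at least $1-\beta$, a hypothesis of loss at most $\inf_{c\in\cH}\loss_\mu(c)+\alpha$. The hypothesis need not belong to $\cH$. A \emph{Littlestone class} is a class whose Littlestone dimension $\ldim(\cH)$ is finite.

A distribution on $\bbS^{d-1}\times\{\pm1\}$ has \emph{margin} $\gamma$ if some unit vector $w$ satisfies $y\inp wx\ge\gamma$ almost surely. An \emph{$(\alpha,\beta)$-learner for $\gamma$-margin half-spaces} returns a hypothesis of loss at most $\alpha$, with probability at least $1-\beta$, on every such distribution.

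\section{Main theorem}

The largest amount of randomness that privacy saves relative to global stability is
\[
\Gamma(T,\eps,\delta)\coloneqq\sup_{\cM}\ \bigl(\Cglob(\cM)-\Cdp(\cM;T,\eps,\delta)\bigr),
\]
where the supremum ranges over the tasks with $\Cdp(\cM;T,\eps,\delta)<\infty$. A task in which all outputs are valid shows that $\Gamma\ge0$. The inequality in~\eqref{eq:HM} says that $\Gamma=O(1)$. Throughout the paper we write
\[
\kappa\coloneqq\min\{\eps,\eps^2\}.
\]

\begin{theorem}[Main theorem]\label{thm:main}
There are absolute constants $c,C>0$ such that for all $T\ge C$, $\eps>0$, and $0<\delta\le1/(8T)$,
\[
c\kappa T-C\log\frac1\delta\ \le\ \Gamma(T,\eps,\delta)\ \le\ \max\Bigl\{0,\ C\kappa T-\log\frac1{\delta T}+C\Bigr\}.
\]
The upper bound holds for every $T\ge1$.
\end{theorem}

The lower bound uses the task of finding a point in the support of a distribution on strings of length $T$. For topological reasons, every list-replicable algorithm for this task has an input distribution whose list contains all strings. Our private algorithm samples a string one coordinate at a time, and user $j$ slightly favors the symbol that she believes to be the most likely in coordinate $j$. A tie can be broken in any direction, but each direction lowers the entropy of that coordinate. Each user therefore saves $\Omega(\kappa)$ bits.

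For the upper bound, we study the set of outputs that a private algorithm can produce on a given dataset. A martingale argument shows that some output belongs to this set with probability $e^{-O(\kappa T+1)}$. Privacy also forces the set to change slowly, which bounds the number of outputs whose probability is close to a given threshold. We obtain a short list by returning the first output above the threshold.

\subsection{Applications}\label{sec:applications}

\paragraph{The range in which privacy implies global stability.} The following corollary answers the first question of~\cite[Section 1.2]{HM25}.

\begin{corollary}\label{cor:threshold}
There are absolute constants $c_1,C_1>0$ such that the following holds for all sufficiently large $T$ and all $\eps>0$.
\begin{enumerate}
\item If $0<\delta\le T^{-2}$ and $\kappa T\le c_1\log(1/\delta)$, then $\Cglob(\cM)\le\Cdp(\cM;T,\eps,\delta)$ for every task $\cM$.
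\item If $0<\delta\le T^{-2}$ and $\kappa T\ge C_1\log(1/\delta)$, then $\Gamma(T,\eps,\delta)=\Theta(\kappa T)$.
\item If $\delta\ge2/T$, then $\Gamma(T,\eps,\delta)=\infty$.
\end{enumerate}
\end{corollary}
\begin{proof}
If $\delta\le T^{-2}$, then $\log\frac1{\delta T}\ge\frac12\log\frac1\delta\ge\log T$, so the first two statements follow from Theorem~\ref{thm:main}. For the third, choose one of the first $2^{\lfloor\log T\rfloor}$ users at random and output her first example. This algorithm is $(0,2/T)$-private, uses at most $\log T$ bits, and outputs a point in the support of $\mu$. By Lemma~\ref{lem:support} below, this task has arbitrarily large $\Cglob$ on large finite domains.
\end{proof}

The same proof applies with $T^{-2}$ replaced by $T^{-b}$ for any fixed $b>1$. For every $\delta\le1/(8T)$, Theorem~\ref{thm:main} also gives $\Gamma=O(1)$ when $\eps=O(1/\sqrt T)$, which removes the logarithm from~\eqref{eq:HM}.

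\paragraph{Derandomizing privacy amplification.} Suppose that a $(1,\delta)$-private algorithm for $T$ users is run on a random subset of $T'=O(T/\eps)$ users. The result is $(\eps,\delta T/T')$-private~\cite{BBG18}, and choosing the subset takes about $T\log(1/\eps)$ bits. Hopkins and Moran asked whether such an amplification is possible with $O(\log(T/\eps))$ additional bits. We show that it is not, even if the new algorithm is unrelated to the old one and has as many as $c_2T/\eps^2$ users.

\begin{corollary}\label{cor:amplification}
There is an absolute constant $c_2>0$ with the following property. For every fixed $b\ge2$ and all sufficiently large $T$, there is a task $\cM$ with $\Cdp(\cM;T,1,T^{-b})<\infty$ such that
\[
\Cdp(\cM;T',\eps,\delta')\ \ge\ \Cdp(\cM;T,1,T^{-b})+c_2T
\]
whenever $0<\eps\le1$, $T'\le c_2T/\eps^2$, and $0<\delta'\le1/(8T')$.
\end{corollary}
\begin{proof}
For large $T$, the lower bound of Theorem~\ref{thm:main} gives a task with $\Cdp(\cM;T,1,T^{-b})<\infty$ and $\Cglob(\cM)\ge\Cdp(\cM;T,1,T^{-b})+cT/2$. The upper bound gives $\Cglob(\cM)\le\Cdp(\cM;T',\eps,\delta')+Cc_2T+C$. Take $c_2=c/(4C+4)$.
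\end{proof}

The parameters achieved by subsampling satisfy these conditions once $\eps$ is below a small constant. For such a constant $\eps$, the randomness cost of subsampling is therefore optimal up to a constant factor.

\paragraph{Privacy at a fixed confidence.} The definition of $\Cdp$ lets $\beta$ tend to zero while $T$ stays fixed. When $T$ may depend on $\beta$, the number of random bits no longer has to depend on $\Cglob$.

\begin{theorem}\label{thm:fixed}
Let $\cM$ be a task with $L=\LR(\cM)<\infty$, and let $0<\eps\le1$ and $0<\beta,\delta\le1/2$. There is an $(\eps,\delta)$-private algorithm for $\cM$ with failure probability $\beta$ that uses $\lceil\log(1/\delta)\rceil$ random bits and
\[
T=O\left(\frac{\log(L/\beta)\,\log^2(1/\delta)}{\beta^2\eps^2}\right)
\]
users. For fixed $\cM$ and $\beta$, each user needs $O(T)$ examples.
\end{theorem}

For comparison, the reduction in~\cite[Theorem 1.3]{HM25} has about $L\log(1/\delta)/\eps$ users and $\log L+\log(1/\eps)+\log(1/\delta)$ bits, for every $\beta$. For constant $\eps$ and $\beta$, and with $\delta=T^{-2}$, Theorem~\ref{thm:fixed} uses $O(\log\log L)$ bits, while replicability needs $\log L$. We prove the theorem in Section~\ref{sec:fixed}, and show there that its dependence on $L$ and $\eps$ is optimal.

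\paragraph{Littlestone classes.} Hopkins and Moran~\cite[Theorems 1.1 and 1.4]{HM25} proved that agnostic learning of a Littlestone class $\cH$ to excess loss $\alpha$ has
\begin{equation}\label{eq:agnostic}
\Cglob\le\poly(\ldim(\cH))+O\bigl(\VCdim(\cH)\log(1/\alpha)\bigr).
\end{equation}
Finiteness was proved independently in~\cite{BGHH25}. For an infinite class, $\Cglob$ is unbounded as $\alpha$ tends to zero~\cite{CCMY24}. In contrast, the randomness complexity of private learning depends on neither $\cH$ nor $\alpha$.

\begin{corollary}\label{cor:littlestone}
Let $\cH$ be an infinite Littlestone class, and let $0<\eps\le1$ and $0<\alpha,\beta,\delta<1/2$. The least number of random bits used by an $(\eps,\delta)$-private agnostic $(\alpha,\beta)$-learner for $\cH$ is exactly $\lceil\log(1/\delta)\rceil$. For fixed $\cH,\alpha,\beta,\eps$, it is attained with $O(\log^4(1/\delta))$ examples.
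\end{corollary}
\begin{proof}
The upper bound follows from~\eqref{eq:agnostic} and Theorem~\ref{thm:fixed}. Suppose that a private learner uses $\ell<\log(1/\delta)$ bits. Every possible output has probability at least $2^{-\ell}>\delta$, so it remains possible on every neighbor, and hence on every dataset. The learner therefore has a finite range $H$.

Since $\cH$ is infinite, the vectors $(c(x))_{c\in\cH}$ take infinitely many values as $x$ varies. Thus there are points $x,x'$ and a concept $c\in\cH$ with $c(x)\ne c(x')$ such that $h(x)=h(x')$ for all $h\in H$. Under the uniform distribution on $(x,c(x))$ and $(x',c(x'))$, the concept $c$ has loss $0$ and every $h\in H$ has loss $1/2$.
\end{proof}

\paragraph{Large-margin half-spaces.} Half-spaces with a margin can be learned privately from a number of examples that does not depend on the dimension $d$~\cite{NUZ20}. Blondal, H.~Hatami, P.~Hatami, Lalov, and Tretiak~\cite{BHHLT25} proved that their list replicability number is nevertheless between $d/2+1$ and $d$. A replicable learner therefore needs $\log d-O(1)$ random bits. The next theorem gives an exponential separation for this problem, with privacy at the level of single examples.

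\begin{theorem}\label{thm:margin}
Fix $0<\gamma<1$, $0<\alpha,\beta<1/2$, and $0<\eps\le1$, and let $d$ be sufficiently large. Consider $(\eps,\delta)$-private $(\alpha,\beta)$-learners for $\gamma$-margin half-spaces in $\R^d$ that use $n$ examples and $\ell$ random bits.
\begin{enumerate}
\item If $\delta\le1/(8n)$, then $\ell\ge\log d-O(\eps^2n+1)$ and $\ell\ge\log\log d-O(1)$.
\item There is such a learner with $n=\poly(\log d)$, $\delta\le n^{-2}$, and $\ell=O(\log\log d)$.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{sec:margin}.

\subsection{Concluding remarks and open problems}

Our results show that a private algorithm can use its data in place of random bits, at a rate of $\Theta(\kappa)$ bits per user. As in~\cite{HM25}, we count random bits in the worst case; the results of~\cite{CSV25} concern their expected number. The following questions remain open.

\begin{enumerate}
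\item When $\delta=T^{-1-o(1)}$, Theorem~\ref{thm:main} places the threshold for $\kappa T$ only between $\Omega(\log\frac1{\delta T})$ and $O(\log T)$. Where does it lie?

\item Can $\Cdp$ be exponentially smaller than $\Cglob$ for constant $\eps$ and $\delta\le T^{-2}$? We prove such a separation for $\eps=\Theta(\log T)$ in Remark~\ref{rem:exponential}, and for constant $\eps$ at a fixed confidence in Theorem~\ref{thm:fixed}.

\item Does amplification with few additional bits become possible if the new algorithm has many more than $T/\eps^2$ users?
\end{enumerate}

\section{Proof of Theorem~\ref{thm:main}}

\subsection{The lower bound}

For a finite set $\cZ$, let $\Supp(\cZ)$ be the task with $\cX=\cY=\cZ$ and $G_\mu=\supp(\mu)$. We compute its list replicability number by a topological argument of the kind used in~\cite{CMY23,DPVV23}. Let $\Delta(\cZ)$ be the simplex of distributions on $\cZ$.

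\begin{theorem}[KKM lemma~\cite{KKM29}]\label{thm:kkm}
Let $(F_y)_{y\in\cZ}$ be closed subsets of $\Delta(\cZ)$. If every $\mu\in\Delta(\cZ)$ belongs to $F_y$ for some $y\in\supp(\mu)$, then all the sets $F_y$ have a common point.
\end{theorem}

\begin{lemma}\label{lem:support}
$\LR(\Supp(\cZ))=|\cZ|$.
\end{lemma}
\begin{proof}
Returning the first example gives the upper bound. For the lower bound, take an algorithm $\cB$ with lists $\Lambda_\mu$ and $\beta<1/(2|\cZ|)$. Let $F_y$ be the set of $\mu$ on which $\cB$ outputs $y$ with probability at least $1/(2|\cZ|)$. This probability is a polynomial in $\mu$, so $F_y$ is closed. The output lies in $\supp(\mu)$ with probability at least $1/2$, so Theorem~\ref{thm:kkm} applies. At a common point $\mu$ of the sets $F_y$, every output has probability greater than $\beta$. Hence $\Lambda_\mu=\cZ$.
\end{proof}

The main step is a private algorithm for this task when $\cZ=[m]^T$.

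\begin{proposition}\label{prop:algorithm}
Let $m\ge2$ be an integer, $\eps>0$, and $0<\delta\le1/2$. Put
\[
r=r(\eps/2,\delta/2),\qquad \lambda=e^{\eps/8},\qquad m_*=\frac{(\lambda+m-1)^2}{\lambda^2+m-1}.
\]
If $T\ge2r+2$, then
\[
\Cdp(\Supp([m]^T);T,\eps,\delta)\le r\log m+(T-r)\log m_*+3\log\frac1\delta+2\eps+11 .
\]
\end{proposition}

The number $m_*$ acts as a reduced alphabet size. It is smaller than $m$, because
\begin{equation}\label{eq:ratio}
\frac m{m_*}=1+\frac{(m-1)(\lambda-1)^2}{(\lambda+m-1)^2}.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:algorithm}]
Let $\cZ=[m]^T$. For $q\in\Delta(\cZ)$ and a string $u$ of length at most $T$, let $q(u)$ be the total mass of the strings that begin with $u$. A \emph{preference profile} is a tuple $\phi=(\phi_1,\dots,\phi_T)$ of maps $\phi_j:[m]^{j-1}\to[m]$. We call $\phi_j$ \emph{greedy for $q$} if, for every $u\in[m]^{j-1}$, the symbol $b=\phi_j(u)$ maximizes $q(ub)$.

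Given $q$ and $\phi$, we define a distribution $P_{q,\phi}$ on $\cZ$ by sampling the coordinates in order. After a prefix $u$ of length $j-1$, the next symbol is $b$ with probability
\[
P_j(b\mid u)=\frac{q(ub)\,\omega(ub)}{\sum_{b'\in[m]}q(ub')\,\omega(ub')},
\qquad\text{where}\qquad
\omega(ub)=\begin{cases}\lambda^2&\text{if }b=\phi_j(u),\\1&\text{otherwise.}\end{cases}
\]
Only prefixes with $q(u)>0$ are reached, and $P_{q,\phi}$ has the same support as $q$. Moreover,
\begin{equation}\label{eq:tilt}
\lambda^{-2}\,\frac{q(ub)}{q(u)}\le P_j(b\mid u)\le\lambda^2\,\frac{q(ub)}{q(u)} .
\end{equation}

For fixed $\phi$ and $y$, the probability $P_{q,\phi}(y)$ is a continuous function of $q\in\Delta(\cZ)$. Where $q(y)>0$, this holds because all denominators along $y$ are positive. Where $q(y)=0$, it follows from the bound $P_{q,\phi}(y)\le\lambda^{2T}q(y)$, which holds for all $q$ by~\eqref{eq:tilt}.

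Set
\[
B\coloneqq\sqrt{m^r\,m_*^{\,T-r}}\qquad\text{and}\qquad\zeta\coloneqq\frac{\delta e^{-\eps/2}}6 .
\]

\begin{claim}\label{claim:rho}
There is $\rho>0$ such that the following holds for all $q$ and $\phi$.
\begin{enumerate}
\item If $\|q-q'\|_1\le2\rho$, then $P_{q,\phi}$ and $P_{q',\phi}$ are within total variation distance $\zeta$.
\item Suppose that for at least $T-r$ indices $j$, the map $\phi_j$ is greedy for some $q_j$ with $\|q_j-q\|_1\le\rho$. Then $\sum_y\sqrt{P_{q,\phi}(y)}\le2B$.
\end{enumerate}
\end{claim}
\begin{proof}
There are finitely many profiles and $\Delta(\cZ)$ is compact. The first statement therefore holds for all small $\rho$ by uniform continuity.

For the second statement, we first prove the bound $B$ when $\rho=0$. For every $j$ and every reachable $u$, the Cauchy--Schwarz inequality gives $\sum_b\sqrt{P_j(b\mid u)}\le\sqrt m$. If $\phi_j$ is greedy for $q$, then the symbol $\phi_j(u)$ has conditional probability at least $1/m$ under $q$. Hence
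\[
t\coloneqq P_j(\phi_j(u)\mid u)\ge\frac{\lambda^2}{\lambda^2+m-1}\ge\frac1m .
\]
The function $t\mapsto\sqrt t+\sqrt{(m-1)(1-t)}$ decreases on $[1/m,1]$. Applying Cauchy--Schwarz to the other $m-1$ symbols, we get
\[
\sum_b\sqrt{P_j(b\mid u)}\le\sqrt t+\sqrt{(m-1)(1-t)}\le\frac{\lambda+m-1}{\sqrt{\lambda^2+m-1}}=\sqrt{m_*}.
\]
Summing over $y_T$, then over $y_{T-1}$, and so on, gives $\sum_y\sqrt{P_{q,\phi}(y)}\le B$.

Now suppose that the second statement fails along a sequence $\rho\to0$. Pass to a subsequence on which the profile $\phi$ and the set of indices $j$ are constant, and $q$ converges to some $q^*$. The corresponding $q_j$ also converge to $q^*$. Being greedy is a closed condition, so each of these $\phi_j$ is greedy for $q^*$. Thus the sum is at most $B$ at $q^*$. By continuity it is also at least $2B$, a contradiction.
\end{proof}

\paragraph{The algorithm.} Let $a$ be the function of Lemma~\ref{lem:gate} for the parameters $(\eps/2,\delta/2)$. Fix a default output $y_0\in\cZ$, and let $\ell_1=\lceil\log(4B^2/\zeta^2)\rceil$. On a dataset $S$, proceed as follows, breaking all ties by a fixed rule.
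\begin{enumerate}
\item For each user $j$, let $q_j$ be the empirical distribution of her examples. Let $\phi_j:[m]^{j-1}\to[m]$ be greedy for $q_j$, and determined by $q_j$ alone.
\item Find a largest set $I\subseteq[T]$ such that $\|q_i-q_j\|_1\le\rho$ for all $i,j\in I$. If $|I|<T-r$, output $y_0$ and stop. Otherwise put $q=q_{\min I}$.
\item Round every probability of $P_{q,\phi}$ down to a multiple of $2^{-\ell_1}$, and add the missing mass to one point of $\supp(q)$. Call the resulting distribution $\widetilde P_S$.
\item With probability $a(|I|-T+r)$, output a sample from $\widetilde P_S$. Otherwise output $y_0$.
\end{enumerate}
Only the last step is random. The number of bits that it uses is
\[
\lceil\log(2/\delta)\rceil+\ell_1\le\log B^2+3\log\frac1\delta+2\eps+11,
\]
which is the claimed bound and does not depend on the number $n$ of examples per user.

\paragraph{Accuracy.} Given $\beta$, take $n$ so large that, for every $\mu$, all the $q_j$ are within $\rho/2$ of $\mu$ in the $\ell_1$ norm with probability at least $1-\beta$. In that event $I=[T]$. Since $a(r)=1$, the output lies in $\supp(q)$, which is almost surely contained in $\supp(\mu)$.

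\paragraph{Privacy.} Whenever Step 3 is reached, the second part of Claim~\ref{claim:rho} applies. The total variation distance between $\widetilde P_S$ and $P_{q,\phi}$ is then at most
\begin{equation}\label{eq:rounding}
\sum_y\min\{P_{q,\phi}(y),2^{-\ell_1}\}\le2^{-\ell_1/2}\sum_y\sqrt{P_{q,\phi}(y)}\le\zeta .
\end{equation}

Let $S$ and $S'$ be any datasets that differ only in user $i$, and mark the objects computed from $S'$ with a prime. The sizes of $I$ and $I'$ differ by at most one. If either is smaller than $T-r$, then both are at most $T-r$, and both runs output $y_0$.

Otherwise $|I\cap I'|\ge T-2r\ge2$, so $I\cap I'$ contains a user other than $i$. Her empirical distribution is within $\rho$ of both $q$ and $q'$, and so $\|q-q'\|_1\le2\rho$. The profiles $\phi$ and $\phi'$ differ only in their $i$-th map. Hence $P_{q',\phi}(y)$ and $P_{q',\phi'}(y)$ differ in only one factor, and by~\eqref{eq:tilt} their ratio is at most $\lambda^4=e^{\eps/2}$. Using~\eqref{eq:rounding} and the first part of Claim~\ref{claim:rho}, we obtain for every $E\subseteq\cZ$
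\[
\widetilde P_S(E)\le P_{q',\phi}(E)+2\zeta\le e^{\eps/2}P_{q',\phi'}(E)+2\zeta\le e^{\eps/2}\widetilde P_{S'}(E)+(2+e^{\eps/2})\zeta .
\]
The last term is at most $\delta/2$. By symmetry, $\widetilde P_S$ and $\widetilde P_{S'}$ are $(\eps/2,\delta/2)$-close. The coins tossed in Step 4 are also $(\eps/2,\delta/2)$-close, by Lemma~\ref{lem:gate}. The output is a fixed function of the coin and an independent sample, so basic composition completes the proof.
\end{proof}

\begin{proof}[Lower bound of Theorem~\ref{thm:main}]
Since $\Gamma\ge0$, we may assume that $\kappa T\ge16\log(1/\delta)$, provided that we take $C\ge16c$. As $\delta\le1/8$, we have $\ln(2/\delta)\le\log(1/\delta)$. Together with $\kappa\le\eps$, this gives
\[
r=r(\eps/2,\delta/2)\le4+\frac{4\log(1/\delta)}\eps\le4+\frac T4 .
\]
So $T\ge2r+2$ when $T\ge20$.

Apply Proposition~\ref{prop:algorithm} with $m=\lceil\lambda\rceil$. Then $\lambda/2\le m-1\le\lambda$, and~\eqref{eq:ratio} gives
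\[
\log\frac m{m_*}\ge\log\Bigl(1+\frac{(\lambda-1)^2}{8\lambda}\Bigr)=\log\Bigl(1+\frac12\sinh^2\frac\eps{16}\Bigr)\ge c_0\kappa
\]
for an absolute constant $c_0>0$. The last step holds because the ratio of the logarithm to $\kappa$ is continuous and positive, with positive limits as $\eps\to0$ and as $\eps\to\infty$.

By Lemma~\ref{lem:support}, the task $\Supp([m]^T)$ has $\Cglob=T\log m$. Since $\eps\le\kappa+1$, we conclude that for $T\ge\max\{20,8/c_0\}$,
\[
\Gamma(T,\eps,\delta)\ge\frac{c_0}2\kappa T-3\log\frac1\delta-2\kappa-13\ge\frac{c_0}4\kappa T-8\log\frac1\delta.\qedhere
\]
\end{proof}

\begin{remark}\label{rem:exponential}
Take $m=2$, $\eps=8\ln T$, and $\delta=T^{-2}$ in Proposition~\ref{prop:algorithm}. Then $r\le6$ and $\log m_*\le\log(1+2/T)\le3/T$. For these parameters, $\Supp([2]^T)$ has $\Cglob=T$ and $\Cdp=O(\log T)$.
\end{remark}

\subsection{The upper bound}

Let $\cA$ be an $(\eps,\delta)$-private algorithm with $T$ users and $\ell$ random bits, where $\delta\le1/(8T)$. Fix $\mu$, let $\nu=\mu^n$ be the distribution of the data of one user, and let $S\sim\nu^T$. Define
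\[
f(y\mid S)\coloneqq\Pr[\cA(S)=y\mid S],\qquad f(y)\coloneqq\E_S\,f(y\mid S),\qquad K\coloneqq e^{24\kappa T+23}.
\]

The first lemma is a bound on max-information. Such bounds were proved in~\cite{DFH15} for $\delta=0$ and in~\cite{RRST16} for $\delta>0$. We give a direct proof of a version that allows $\delta$ to be of order $1/T$.

\begin{lemma}\label{lem:information}
With probability at least $1/2$ over $S$ and $Y=\cA(S)$, we have $f(Y\mid S)\le Kf(Y)$.
\end{lemma}
\begin{proof}
Let $f_t$ be the conditional distribution of $Y$ given $S_1,\dots,S_t$, and let $R_t=f_t(Y)/f_{t-1}(Y)$. These ratios are almost surely well defined, and their product is $f(Y\mid S)/f(Y)$.

For fixed $S_1,\dots,S_t$, the distributions $f_t$ and $f_{t-1}$ are $(\eps,\delta)$-close. Indeed, they are obtained by averaging the output distributions on two neighbors, over $S_{t+1},\dots,S_T$ and a fresh copy of $S_t$. The set $E=\{y:f_t(y)>2e^\eps f_{t-1}(y)\}$ thus satisfies $f_t(E)\le e^\eps f_{t-1}(E)+\delta\le f_t(E)/2+\delta$. It follows that
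\begin{equation}\label{eq:truncation}
\Pr[R_t>2e^\eps\text{ for some }t]\le2\delta T\le\frac14 .
\end{equation}
If $\eps\ge1$, then $(2e^\eps)^T\le K$ and we are done. Assume from now on that $\eps\le1$, so that $2e^\eps<6$.

Condition on $Y,S_1,\dots,S_{t-1}$, and let $R(s)$ be the value of $R_t$ when $S_t=s$. By Bayes' rule, $S_t$ equals $s$ with conditional probability $\nu(s)R(s)$. In particular $\sum_s\nu(s)R(s)=1$. Put $\psi(x)=x\min\{x,6\}-2x+1$. Then
\[
\E[\min\{R_t,6\}\mid Y,S_1,\dots,S_{t-1}]=1+V_t,\qquad\text{where}\qquad V_t\coloneqq\sum_s\nu(s)\psi(R(s)).
\]
We have $\psi(x)=(x-1)^2$ on $[0,6]$ and $\psi(x)=4x+1$ on $[6,\infty)$. So $\psi$ is nonnegative and $10$-Lipschitz, and it is at most $(e^\eps-1)^2\le3\eps^2$ on $[e^{-\eps},e^\eps]$. Hence $\psi(x)\le3\eps^2+10\dist(x,[e^{-\eps},e^\eps])$. Summing over the $y$ with $f_{t-1}(y)>0$, we get
\begin{align*}
\E V_t&=\E_S\sum_yf_{t-1}(y)\,\psi\Bigl(\frac{f_t(y)}{f_{t-1}(y)}\Bigr)\\
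&\le3\eps^2+10\,\E_S\sum_y\Bigl[\bigl(f_t(y)-e^\eps f_{t-1}(y)\bigr)_++\bigl(e^{-\eps}f_{t-1}(y)-f_t(y)\bigr)_+\Bigr]\le3\eps^2+20\delta .
\end{align*}

The product $W=\prod_t\min\{R_t,6\}/(1+V_t)$ is the final value of a nonnegative martingale with mean $1$. By Markov's inequality, each of the bounds
\[
W\le8\qquad\text{and}\qquad\sum_tV_t\le8T(3\eps^2+20\delta)
\]
fails with probability at most $1/8$. Combining this with~\eqref{eq:truncation}, with probability at least $1/2$ we have
\[
\prod_tR_t=W\prod_t(1+V_t)\le8e^{24\eps^2T+20}\le K.\qedhere
\]
\end{proof}

Let $A(S)$ be the set of possible outputs on $S$. It has at most $2^\ell$ elements, and each of them has probability at least $2^{-\ell}$. Define
\[
p(y)\coloneqq\Pr_S[y\in A(S)].
\]

\begin{lemma}\label{lem:presence}
The function $p$ has the following properties.
\begin{enumerate}
\item Some $y$ satisfies $p(y)\ge1/(2K)$.
\item $\sum_yp(y)(1-p(y))\le\delta T2^\ell$.
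\end{enumerate}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:information},
\[
\frac12\le\sum_y\E_S\Bigl[f(y\mid S)\cdot\mathbf 1\{0<f(y\mid S)\le Kf(y)\}\Bigr]\le K\sum_yf(y)p(y).
\]
Since $f$ is a probability distribution, this proves the first property.

If $S$ and $S'$ are neighbors, then $\cA(S)$ lies in $A(S)\setminus A(S')$ with probability at most $\delta$, so this set has at most $\delta2^\ell$ elements. Let $S^{(i)}$ be obtained from $S$ by resampling the data of user $i$. The Efron--Stein inequality (see~\cite[Theorem 3.1]{BLM13}) states that $\Var g(S)\le\frac12\sum_i\E(g(S)-g(S^{(i)}))^2$ for every bounded function $g$. Applying it to the indicator of $y\in A(S)$ and summing over $y$ gives
\[
\sum_yp(y)(1-p(y))\le\frac12\sum_{i=1}^T\E\,\bigl|A(S)\mathbin{\triangle}A(S^{(i)})\bigr|\le\delta T2^\ell.\qedhere
\]
\end{proof}

\begin{proof}[Upper bound of Theorem~\ref{thm:main}]
Let $\ell=\Cdp(\cM;T,\eps,\delta)$ be finite, and put $\theta=1/(8K)$. Choose a private algorithm $\cA$ for $\cM$ with $\ell$ bits and failure probability less than $\theta2^{-\ell}$. For every $\mu$, each $y$ with $p(y)\ge\theta$ is output with probability at least $\theta2^{-\ell}$, and is therefore valid.

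Given $\beta>0$, define a deterministic algorithm $\cB$ as follows. It splits its sample into $k=\lceil2^\ell/(\beta\theta^2)\rceil$ datasets for $\cA$, and computes the fraction $\hat p(y)$ of these datasets $S$ that have $y\in A(S)$. It outputs the first $y$ with $\hat p(y)\ge2\theta$, or a default value if there is none.

Fix $\mu$. By Lemma~\ref{lem:presence}, there is a first element $y^*$ with $p(y^*)\ge3\theta$. Let
\[
\Lambda_\mu\coloneqq\{y^*\}\cup\{y:\theta<p(y)<3\theta\}\subseteq G_\mu .
\]
By~\eqref{eq:estimate}, with probability at least $1-\beta$ we have $|\hat p(y)-p(y)|<\theta$ for all $y$. In that event $y^*$ passes the threshold. So the output is either $y^*$, or an earlier element $y$ with $p(y)>\theta$. In both cases it belongs to $\Lambda_\mu$.

Every $y$ with $\theta<p(y)<3\theta$ contributes at least $\theta/2$ to the sum in Lemma~\ref{lem:presence}. Therefore
\[
\LR(\cM)\le1+\frac{2\delta T2^\ell}\theta=1+16K\delta T2^\ell .
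\]
If $\LR(\cM)=1$, then $\Cglob(\cM)-\ell\le0$. Otherwise $\LR(\cM)\le2(\LR(\cM)-1)\le32K\delta T2^\ell$, and so
\[
\Cglob(\cM)-\ell\le\log K+5-\log\frac1{\delta T}\le35\kappa T+39-\log\frac1{\delta T}.\qedhere
\]
\end{proof}

\section{Privacy at a fixed confidence}\label{sec:fixed}

This section contains the proof of Theorem~\ref{thm:fixed}. Ghazi, Kumar, and Manurangsi~\cite{GKM21} showed that users who share a seed can agree on an output, which can then be released privately. We obtain the seed from an election among the users. The winner is nearly uniform, but usually wins by so many votes that a few users cannot change it.

\paragraph{Releasing a stable value.} The next lemma is the distance-to-instability mechanism of~\cite{DL09,TS13}, implemented with Lemma~\ref{lem:gate}.

\begin{lemma}\label{lem:release}
Let $F$ be any function on datasets, and let $r=r(\eps,\delta)$. There is an $(\eps,\delta)$-private algorithm with $\lceil\log(1/\delta)\rceil$ random bits that outputs $F(S)$ with certainty whenever no change to the data of at most $r$ users alters $F(S)$.
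\end{lemma}
\begin{proof}
Let $j(S)$ be the largest $j\in\{0,\dots,r\}$ such that no change to at most $j$ users alters $F(S)$. Output $F(S)$ with probability $a(j(S))$, and a fixed default value otherwise. Consider neighbors $S$ and $S'$. If $F(S)\ne F(S')$, then $j(S)=j(S')=0$ and both runs output the default value. If $F(S)=F(S')$, then $|j(S)-j(S')|\le1$ and Lemma~\ref{lem:gate} applies.
\end{proof}

\paragraph{Electing a seed.} We need the following estimate on the winning margin.

\begin{lemma}\label{lem:election}
Let $N\ge2$ and $g\ge1$ be integers, let $0<\beta\le1/2$, and suppose that $T\ge(320g/\beta)^2\ln(8N/\beta)$. Let $X_1,\dots,X_N$ be independent $\mathrm{Binomial}(T,1/2)$ variables, and let $E_k$ be the event that $X_k\ge X_j+g$ for all $j\ne k$. Then $\Pr[E_k]\le1/N$ for every $k$, and $\Pr[\bigcup_kE_k]\ge1-\beta/4$.
\end{lemma}
\begin{proof}
The events are disjoint and equally likely, which gives the first bound. Put $t=\sqrt{T\ln(8N/\beta)}$. Then $t\ge\sqrt T\ge4g$ and $40gt/T\le\beta/8$.

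Let $X\sim\mathrm{Binomial}(T,1/2)$. For integers $0\le v\le T/2+2t$,
\[
\frac{\Pr[X=v+1]}{\Pr[X=v]}=1-\frac{2v+1-T}{v+1}\ge1-\frac{10t}T,
\]
because $2v+1-T\le5t$, and $v+1>T/2$ whenever $2v+1-T$ is positive. Let $0\le u\le T/2+t$ be an integer. As $T/(20t)\le t$, we get $\Pr[X=u+i]\ge\frac12\Pr[X=u]$ for all integers $0\le i\le T/(20t)$. Summing over $i$ gives $\Pr[X=u]\le\frac{40t}T\Pr[X\ge u]$. Applying this at $g$ consecutive values, we find that
\[
\Pr[X\ge u+g]\ge\Bigl(1-\frac\beta8\Bigr)\Pr[X\ge u]\qquad\text{for all integers }0\le u\le u_0\coloneqq\frac T2+\frac{3t}4 .
\]
Condition on $U_k=\max_{j\ne k}X_j$, which is independent of $X_k$. This gives
\[
\sum_k\Pr[E_k]\ge\Bigl(1-\frac\beta8\Bigr)\sum_k\Pr[X_k\ge U_k\text{ and }U_k\le u_0]\ge\Bigl(1-\frac\beta8\Bigr)\Pr\bigl[\max_kX_k\le u_0\bigr].
\]
By Hoeffding's inequality, the last probability is at least $1-Ne^{-t^2/T}=1-\beta/8$.
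\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Put $r=r(\eps,\delta)$, $g=2r+1$, and $N=\lceil4L/\beta\rceil$. Let $T$ be the least integer allowed by Lemma~\ref{lem:election}. It has the size stated in the theorem, and $T>2r$.

Fix a deterministic algorithm $\cB$ on $n_0$ examples whose output lies in a valid list of size at most $L$ with probability at least $1-1/(8L)$. Let $f$ be its output distribution under $\mu$. Some $y$ has $f(y)\ge1/(2L)$, and every $y$ with $f(y)\ge1/(4L)$ belongs to the list. Divide $[1/(4L),1/(2L)]$ into $N$ intervals of length $2\xi$, where $\xi=1/(8LN)$, and let $\tau_1,\dots,\tau_N$ be their midpoints. As in the heavy hitters algorithm of~\cite{ILPS22}, a seed $k\in[N]$ selects a threshold $\tau_k$.

Each user $i$ computes the following from her own examples.
\begin{itemize}
\item \emph{Proposals.} She runs $\cB$ on $\lceil4T/(\beta\xi^2)\rceil$ disjoint batches and records the empirical distribution $\hat f_i$ of the outputs. Her proposal for seed $k$ is the first $y$ with $\hat f_i(y)\ge\tau_k$, or a default value if there is none.
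\item \emph{Votes.} She takes $\lceil32Ln_0NT/\beta\rceil$ further pairs of examples. Following von Neumann, she discards the pairs with equal entries, and turns each remaining pair into a bit according to which entry comes first in $\cX$. The first $N$ bits are her votes for the seeds $1,\dots,N$. Any missing bits are set to zero.
\end{itemize}
The elected seed is the one with the most votes, and $F(S)$ is the most common proposal for that seed. Ties are broken by a fixed rule. We release $F(S)$ using Lemma~\ref{lem:release}. The bounds on privacy, random bits, and examples follow at once, so it remains to bound the failure probability.

By~\eqref{eq:estimate}, except with probability $\beta/4$, we have $|\hat f_i(y)-f(y)|<\xi$ for all $i$ and $y$. Call a seed $k$ \emph{good} if no value $f(y)$ lies in $(\tau_k-\xi,\tau_k+\xi)$. Only members of the list can have values in these intervals, so at most $L$ seeds are not good. When the estimates are accurate and $k$ is good, all users make the same proposal for $k$. It is the first $y$ with $f(y)\ge\tau_k$, which exists and is valid.

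Suppose first that some point $x$ has $\mu(x)\ge1-1/(8Ln_0)$. Then $y^*=\cB(x,\dots,x)$ has $f(y^*)\ge1-1/(8L)$, and all other outputs have probability at most $1/(8L)$. When the estimates are accurate, every user proposes the valid output $y^*$ for every seed. Since $T>2r$, changing $r$ users does not alter $F(S)$, and $y^*$ is released.

Otherwise, two independent examples differ with probability at least $1/(8Ln_0)$. By Markov's inequality for the waiting time, all users obtain $N$ bits except with probability $\beta/4$. If the missing bits were replaced by fresh fair bits, all votes would be independent and uniform. For these ideal votes, Lemma~\ref{lem:election} shows that a good seed wins by at least $2r+1$ votes, except with probability $\beta/4+L/N\le\beta/2$.

Thus, with probability at least $1-\beta$, the estimates are accurate and a good seed wins by at least $2r+1$ votes. Changing $r$ users then alters neither the elected seed nor the most common proposal. This proposal is valid, and it is released with certainty.
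\end{proof}

\begin{remark}
For constant $\beta$, the number of users in Theorem~\ref{thm:fixed} is optimal up to the factor $\log^2(1/\delta)$. Consider a private algorithm for $\Supp(\cZ)$ with $\ell$ bits, $\eps\le1$, $\delta\le1/(8T)$, and failure probability $\beta<1/2$. By Lemma~\ref{lem:information}, every $\mu$ has a point $y\in\supp(\mu)$ with $f(y)\ge2^{-\ell}/K$. By Theorem~\ref{thm:kkm}, there is a $\mu$ for which this bound holds for every $y\in\cZ$. Hence $\log|\cZ|\le\ell+O(\eps^2T+1)$. For large $L=|\cZ|$, an algorithm with at most $\frac12\log L$ bits therefore needs $\Omega(\log L/\eps^2)$ users.
\end{remark}

\section{Large-margin half-spaces}\label{sec:margin}

We now prove Theorem~\ref{thm:margin}. Each example is treated as a separate user, so the number of users is $n$.

\paragraph{The lower bound.} We combine Lemma~\ref{lem:information} with the covering argument of~\cite{BHHLT25}, adapted to distributions with finite support. That argument uses the following theorem.

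\begin{theorem}[Local Borsuk--Ulam theorem~\cite{CCMY24}]\label{thm:BU}
Let $d\ge2$, and suppose that $\bbS^{d-1}$ is covered by finitely many open sets, none of which contains two antipodal points. Then at least $d/2+1$ of the sets have a common point.
\end{theorem}

By compactness, there is a finite set $X_0\subset\bbS^{d-1}$ such that every unit vector $w$ satisfies $\inp wx>\gamma$ for some $x\in X_0$. Let $\mu_w$ be the distribution on $X_0\times\{\pm1\}$ that gives $(x,y)$ mass proportional to $(y\inp wx-\gamma)_+$. It has margin $\gamma$ and depends continuously on $w$. Replacing $w$ by $-w$ flips all labels, so $\loss_{\mu_w}(h)+\loss_{\mu_{-w}}(h)=1$ for every $h$.

Consider a learner as in the first part of the theorem. It has a finite set $H$ of possible outputs on samples from $X_0\times\{\pm1\}$. Let $f_w(h)$ be the probability that it outputs $h$ under $\mu_w$, and let $K=e^{24\eps^2n+23}$. For $h\in H$, define
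\[
U_h\coloneqq\Bigl\{w\in\bbS^{d-1}:\ f_w(h)>\frac{2^{-\ell}}{2K}\ \text{ and }\ \loss_{\mu_w}(h)<\frac12\Bigr\}.
\]
These sets are open and contain no antipodal pairs. To see that they cover the sphere, fix $w$. Since $\beta<1/2$, the event in Lemma~\ref{lem:information} and the event that the learner succeeds occur together with positive probability. This gives a hypothesis $h$ with $\loss_{\mu_w}(h)\le\alpha$ and $f_w(h)\ge2^{-\ell}/K$.

By Theorem~\ref{thm:BU}, some $w$ lies in more than $d/2$ of the sets. Since $\sum_hf_w(h)=1$, we get $2^\ell K\ge d/4$, that is,
\[
\ell\ge\log d-O(\eps^2n+1).
\]
If $\delta\ge2^{-\ell}$, then $n\le2^\ell$. So $\log d=O(2^\ell)$, and $\ell\ge\log\log d-O(1)$. If $\delta<2^{-\ell}$, then all datasets have the same possible outputs, as in the proof of Corollary~\ref{cor:littlestone}. In this case $2^\ell\ge|H|\ge d/2$, which is a stronger bound.\qed

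\paragraph{The upper bound.} Implicit constants may now depend on $\gamma,\alpha,\beta,\eps$. As in~\cite{NUZ20}, we project to a space of constant dimension and select a hypothesis there. The seed of the projection is taken from the labels.

Let $k=\lceil72/(\alpha\beta\gamma^2)\rceil$. Let $\Pi$ be a $k\times d$ matrix with independent rows, each consisting of four-wise independent uniform signs divided by $\sqrt k$. It can be generated from $s=O(\log d)$ uniform bits. For unit vectors $w$ and $x$, the variable $\inp{\Pi w}{\Pi x}$ has mean $\inp wx$ and variance at most $2/k$, by the fourth moment computation of~\cite{AMS99}. If $y\inp wx\ge\gamma$, then by Chebyshev's inequality the three conditions
\[
\|\Pi w\|_2\le2,\qquad\|\Pi x\|_2\le2,\qquad y\inp{\Pi w}{\Pi x}\ge\frac\gamma2
\]
hold together except with probability $9/(k\gamma^2)$.

Let $V$ be a finite $(\gamma/8)$-net of the ball of radius $2$ in $\R^k$. Let $H_\Pi$ consist of the two constant hypotheses and the hypotheses $x\mapsto\sgn\inp v{\Pi x}$ for $v\in V$. Then $|H_\Pi|=O(1)$. When the three conditions hold, the point of $V$ nearest to $\Pi w$ classifies $x$ correctly. By Markov's inequality, for every $\mu$ with margin $\gamma$, all but a $\beta/4$ fraction of the seeds give a class $H_\Pi$ that contains a hypothesis of loss at most $\alpha/2$.

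Let $r=r(\eps,\delta)$. The learner has two stages, which use disjoint parts of the sample.
\begin{enumerate}
\item Split the first part into $s$ blocks, each with $b$ pairs of examples. Let $Z_j$ be the sum of $(y-y')/2$ over the pairs of labels $(y,y')$ in block $j$. Release $(\sgn Z_1,\dots,\sgn Z_s)$ using Lemma~\ref{lem:release}, where $\sgn0=1$ and the default value is a fixed seed. Generate $\Pi$ from the released seed.
\item Run the exponential mechanism over $H_\Pi$ on the second part. It is $(\eps,0)$-private, and with $O(1)$ examples it returns a hypothesis whose loss is within $\alpha/2$ of the best in $H_\Pi$, with probability at least $1-\beta/4$~\cite{KLNRS11}. Round its output distribution to within $\min\{\delta,\beta\}/4$ in total variation, so that it can be sampled with $\log(1/\delta)+O(1)$ bits.
\end{enumerate}
Since $1+e^\eps<4$, the second stage is $(\eps,\delta)$-private for every seed. Each example enters only one stage, so the learner is $(\eps,\delta)$-private. It uses $2\log(1/\delta)+O(1)$ random bits.

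If one of the two labels has probability less than $\alpha/2$, then a constant hypothesis has loss less than $\alpha/2$, and the seed does not matter. Otherwise, each summand of $Z_j$ is symmetric and is nonzero with probability at least $\alpha/2$. The Berry--Esseen theorem gives $\Pr[|Z_j|\le r]=O(r/\sqrt b)$. For a suitable $b=O(s^2r^2)$, all $|Z_j|$ therefore exceed $r$ except with probability $\beta/4$. In this event, changing $r$ examples changes no sign, so the signs are released with certainty. Conditioned on the event, they are independent and uniform by symmetry. In both cases, the total failure probability is at most $\beta$.

The sample size is $n=O(s^3r^2)=O(\log^3d\cdot\log^2(1/\delta))$. Take $\delta=(\log d)^{-7}$. Then $n=\poly(\log d)$, $\delta\le n^{-2}$ for large $d$, and $\ell=O(\log\log d)$.\qed

\begin{thebibliography}{KLNRS11}

\bibitem[AMS99]{AMS99} N.~Alon, Y.~Matias, and M.~Szegedy, \emph{The space complexity of approximating the frequency moments}, J. Comput. Syst. Sci. 58 (1999).

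\bibitem[BBG18]{BBG18} B.~Balle, G.~Barthe, and M.~Gaboardi, \emph{Privacy amplification by subsampling: tight analyses via couplings and divergences}, NeurIPS, 2018.

\bibitem[BGH$^+$23]{BGH23} M.~Bun, M.~Gaboardi, M.~Hopkins, R.~Impagliazzo, R.~Lei, T.~Pitassi, S.~Sivakumar, and J.~Sorrell, \emph{Stability is stable: connections between replicability, privacy, and adaptive generalization}, STOC, 2023.

\bibitem[BGHH25]{BGHH25} A.~Blondal, S.~Gao, H.~Hatami, and P.~Hatami, \emph{Stability and list-replicability for agnostic learners}, COLT, 2025.

\bibitem[BHH$^+$25]{BHHLT25} A.~Blondal, H.~Hatami, P.~Hatami, C.~Lalov, and S.~Tretiak, \emph{Borsuk-Ulam and replicable learning of large-margin halfspaces}, arXiv preprint, 2025.

\bibitem[BLM13]{BLM13} S.~Boucheron, G.~Lugosi, and P.~Massart, \emph{Concentration inequalities}, Oxford University Press, 2013.

\bibitem[BLM20]{BLM20} M.~Bun, R.~Livni, and S.~Moran, \emph{An equivalence between private classification and online prediction}, FOCS, 2020.

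\bibitem[CCMY24]{CCMY24} Z.~Chase, B.~Chornomaz, S.~Moran, and A.~Yehudayoff, \emph{Local Borsuk-Ulam, stability, and replicability}, STOC, 2024.

\bibitem[CMY23]{CMY23} Z.~Chase, S.~Moran, and A.~Yehudayoff, \emph{Stability and replicability in learning}, FOCS, 2023.

\bibitem[CSV25]{CSV25} C.~Canonne, F.~Su, and S.~Vadhan, \emph{The randomness complexity of differential privacy}, ITCS, 2025.

\bibitem[DFH$^+$15]{DFH15} C.~Dwork, V.~Feldman, M.~Hardt, T.~Pitassi, O.~Reingold, and A.~Roth, \emph{Generalization in adaptive data analysis and holdout reuse}, NeurIPS, 2015.

\bibitem[DL09]{DL09} C.~Dwork and J.~Lei, \emph{Differential privacy and robust statistics}, STOC, 2009.

\bibitem[DMNS06]{DMNS06} C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith, \emph{Calibrating noise to sensitivity in private data analysis}, TCC, 2006.

\bibitem[DPVV23]{DPVV23} P.~Dixon, A.~Pavan, J.~Vander Woude, and N.~V. Vinodchandran, \emph{List and certificate complexities in replicable learning}, NeurIPS, 2023.

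\bibitem[DR14]{DR14} C.~Dwork and A.~Roth, \emph{The algorithmic foundations of differential privacy}, Found. Trends Theor. Comput. Sci. 9 (2014).

\bibitem[DVGM22]{DVGM22} D.~Desfontaines, J.~Voss, B.~Gipson, and C.~Mandayam, \emph{Differentially private partition selection}, Proc. Privacy Enhancing Technologies, 2022.

\bibitem[GKM21]{GKM21} B.~Ghazi, R.~Kumar, and P.~Manurangsi, \emph{User-level differentially private learning via correlated sampling}, NeurIPS, 2021.

\bibitem[HM25]{HM25} M.~Hopkins and S.~Moran, \emph{The role of randomness in stability}, ICML, 2025. Statement numbers refer to arXiv:2502.08007.

\bibitem[ILPS22]{ILPS22} R.~Impagliazzo, R.~Lei, T.~Pitassi, and J.~Sorrell, \emph{Reproducibility in learning}, STOC, 2022.

\bibitem[KKM29]{KKM29} B.~Knaster, C.~Kuratowski, and S.~Mazurkiewicz, \emph{Ein Beweis des Fixpunktsatzes f\"ur $n$-dimensionale Simplexe}, Fund. Math. 14 (1929).

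\bibitem[KKMV23]{KKMV23} A.~Kalavasis, A.~Karbasi, S.~Moran, and G.~Velegkas, \emph{Statistical indistinguishability of learning algorithms}, ICML, 2023.

\bibitem[KLN$^+$11]{KLNRS11} S.~Kasiviswanathan, H.~Lee, K.~Nissim, S.~Raskhodnikova, and A.~Smith, \emph{What can we learn privately?}, SIAM J. Comput. 40 (2011).

\bibitem[NUZ20]{NUZ20} H.~L. Nguyen, J.~Ullman, and L.~Zakynthinou, \emph{Efficient private algorithms for learning large-margin halfspaces}, ALT, 2020.

\bibitem[RRST16]{RRST16} R.~Rogers, A.~Roth, A.~Smith, and O.~Thakkar, \emph{Max-information, differential privacy, and post-selection hypothesis testing}, FOCS, 2016.

\bibitem[TS13]{TS13} A.~Thakurta and A.~Smith, \emph{Differentially private feature selection via stability arguments, and the robustness of the Lasso}, COLT, 2013.

\end{thebibliography}

\appendix

\section{The two definitions of global stability complexity}\label{sec:equivalence}

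Call $\eta>0$ \emph{achievable} for a task $\cM$ if, for every $\beta>0$, some deterministic algorithm $\cB$ has failure probability $\beta$ and satisfies
\[
\Pr_{S,S'\sim\mu^n}[\cB(S)=\cB(S')]\ge\eta\qquad\text{for every }\mu .
\]
Let $\eta_\cM$ be the supremum of the achievable values, or $0$ if there are none. Hopkins and Moran define $\Cglob(\cM)$ as $\log(1/\eta_\cM)$. The following argument, due to Chase, Moran, and Yehudayoff~\cite{CMY23} in the setting of PAC learning, shows that this agrees with Section~\ref{sec:prelim}.

\begin{lemma}
Every task satisfies $\eta_\cM=1/\LR(\cM)$.
\end{lemma}
\begin{proof}
If the output lies in a list of size $L$ with probability at least $1-\beta$, then two runs agree with probability at least $(1-\beta)^2/L$ by the Cauchy--Schwarz inequality. Hence every positive $\eta<1/\LR(\cM)$ is achievable.

Conversely, let $\eta$ be achievable and put $L=\lfloor1/\eta\rfloor$, so that $\eta>1/(L+1)$. Take an algorithm $\cB$ as above with failure probability less than $1/(L+1)$, and let $f$ be its output distribution under $\mu$. The set $\Lambda_\mu=\{y:f(y)>1/(L+1)\}$ has at most $L$ elements, and all of them are valid. Moreover, $\max_yf(y)\ge\sum_yf(y)^2\ge\eta$.

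Run $\cB$ on many independent samples and return the most frequent output. By~\eqref{eq:estimate}, with any desired confidence, every empirical frequency differs from its mean by less than $\frac12(\eta-\frac1{L+1})$. In that event the result lies in $\Lambda_\mu$. Therefore $\LR(\cM)\le L\le1/\eta$.
\end{proof}

\end{document}
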